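\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\x}{\mathbf{x}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Strategyproof Facility Location with Prediction:\\
A Direct Proof that MinMaxP is Unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of placing one facility on the real line, given the
reports of strategic agents and an unreliable prediction of the location that
minimizes the maximum cost. Chan, Lin and Wang proved that exactly one
deterministic strategyproof (SP) mechanism has consistency below 2 and bounded
robustness. This mechanism is MinMaxP, which projects the prediction onto the
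interval spanned by the reports. Their proof, like the related arguments of
Agrawal et al.\ and of Walsh, starts from a general structure theorem for SP
mechanisms.

We prove the same theorem from the definitions, with two short lemmas and no
outside result. The tight lower bound of $1+\min(1,\eta)$ for prediction error
$\eta$ then follows from a single instance. The argument also applies to the
$L_p$-norm social cost, where it gives the exact consistency threshold below
which MinMaxP is unique.
\end{abstract}

\section{Introduction}\label{sec:intro}

In strategic facility location, a planner chooses a site for a facility based on
locations that the agents report themselves. Each agent wants the facility
nearby, so the planner looks for a strategyproof (SP) mechanism, under which a
false report never pays. This requirement has a price: on the line, a
deterministic SP mechanism cannot approximate the maximum cost within a factor
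smaller than 2 \cite{PT13}.

Learning-augmented mechanism design \cite{ABGOT22,XL22} lowers this price by
giving the planner a prediction of the optimal site. A mechanism is then judged
by its ratio under a correct prediction (\emph{consistency}) and by its ratio
under an arbitrary one (\emph{robustness}). The MinMaxP mechanism of Agrawal et
al.\ \cite{ABGOT22} is 1-consistent and 2-robust. The main theorem of Chan, Lin
and Wang \cite[Theorem~2]{CLW25} says that the planner has no other choice:
every deterministic SP mechanism with consistency below 2 and bounded robustness
equals MinMaxP.

The existing proofs invoke a theorem about the whole class of unanimous SP
mechanisms, and then use consistency to discard all members of the class but
one. We show that the first stage is unnecessary.

\subsection{Our Contributions}

All mechanisms in this paper are deterministic. We do not assume anonymity.

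\begin{itemize}
\item Our main contribution is a short, self-contained proof of the
characterization (Theorem~\ref{thm:main}). Suppose that the output $y$ lies to
the right of both the prediction and some agent. We move all the other agents
onto $y$, which leaves a problem in one variable. By consistency, the remaining
agent can obtain an outcome to the left of $y$. By unanimity, the facility is
never to the left of her own report. Together these facts yield a profitable lie.

\item We obtain the lower bound $1+\min(1,\eta)$ of \cite[Theorem~1]{CLW25} as
an immediate consequence (Theorem~\ref{thm:lower}). This replaces a separate
proof with three cases and a limiting construction.

\item For the $L_p$-norm social cost, \cite[Theorem~5]{CLW25} proves uniqueness
under 1-consistency. Changing one report in our proof gives uniqueness for every
consistency below an explicit threshold $\rho_{n,p}>1$, and we show that this
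threshold is exact (Theorem~\ref{thm:lp}).
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:pre} fixes the model.
Section~\ref{sec:det} contains the entire proof of the characterization,
followed by the lower bound. Section~\ref{sec:norm} treats the $L_p$-norm
objective.

\subsection{Related Work}

\paragraph{Mechanism Design for Facility Location.}
Moulin \cite{Moulin80} showed that, for single-peaked preferences, the anonymous
and efficient SP rules on reported peaks are the medians of the $n$ reports and
$n-1$ fixed ``phantom'' points. Distance costs form a smaller preference domain,
on which further, discontinuous SP rules exist \cite{MM11}. Border and Jordan
\cite{BJ83} proved that unanimous SP rules are nevertheless
\emph{uncompromising}: an agent strictly on one side of the facility cannot move
it by any report on that side. Peters et al.\ \cite{PSS93} gave a classification
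by coordinate-wise medians in the plane.

The individual tools that we use are standard. Studying the set of outcomes
available to one agent is the option set method of Laffond \cite{Laffond80} and
of Barber\`a and Peleg \cite{BP90}. Such sets, and agents placed in their gaps,
appear in facility location in \cite{LSWZ10,FT14}. Moving an agent onto the
facility is the step behind the lower bound of Procaccia and Tennenholtz
\cite{PT13}. Adding two incentive constraints to obtain monotonicity is folklore.

\paragraph{Learning-augmented Mechanism Design.}
We know of three earlier arguments for the uniqueness of MinMaxP. Agrawal et
al.\ \cite[proof of Theorem~3]{ABGOT22} work with anonymous mechanisms in the
plane. They apply the classification of \cite{PSS93} and show that consistency
below 2 forces every phantom onto the prediction. Walsh
\cite[Theorem~10]{Walsh25} argues similarly in one dimension, applying Moulin's
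theorem to anonymous Pareto efficient mechanisms. Chan, Lin and Wang
\cite{CLW25} start from the theorem of Border and Jordan. They then treat in
turn a prediction that is correct, strictly between the extreme agents, at an
extreme agent, and beyond the extreme agents. The instance on which we test
consistency, with one agent facing all the others across the prediction, is the
one used in \cite{ABGOT22}.

\medskip
The first two arguments take about a paragraph once a classification theorem is
granted. Ours is only slightly longer than that paragraph and is complete as it
stands. The saving comes from gathering the other agents at the facility
\emph{before} asking anything about gaps in an option set. Only one gap, in one
option set, then has to be excluded, and monotonicity excludes it. We never
establish continuity, uncompromisingness in general, or a representation by
phantoms.

\section{Preliminaries}\label{sec:pre}

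There are $n\ge2$ agents with location profile
$\x=(x_1,\dots,x_n)\in\mathbb R^n$. We write $x_{\min}$ and $x_{\max}$ for the
smallest and largest locations. A facility at $y$ costs agent $i$ the distance
$|y-x_i|$, and the objective is
\[
\MC(\x,y)=\max_i|y-x_i|.
\]
Its minimum is $\OPT(\x)=(x_{\max}-x_{\min})/2$, attained at
$o(\x)=(x_{\min}+x_{\max})/2$.

A mechanism $f$ assigns a location $f(\x,\pi)\in\mathbb R$ to each profile $\x$
and prediction $\pi\in\mathbb R$. Fix $\pi$, an agent, and the reports of the
others, and let $g(t)$ be the output when this agent reports $t$. We call the
values of $g$ her \emph{options}. The mechanism is \emph{strategyproof} if every
such function $g$ satisfies
\begin{equation}\label{eq:sp}
|g(t)-t|\le|g(s)-t|\qquad\text{for all }s,t\in\mathbb R,
\end{equation}
that is, a truthful agent receives an option nearest to her.

The mechanism is \emph{$\alpha$-consistent} if
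$\MC(\x,f(\x,o(\x)))\le\alpha\,\OPT(\x)$ for all $\x$. It is
\emph{$\beta$-robust} if $\MC(\x,f(\x,\pi))\le\beta\,\OPT(\x)$ for all $\x$ and
$\pi$, and it has \emph{bounded robustness} if this holds for some finite
$\beta$, which may depend on $n$. It is a \emph{$\gamma$-approximation for error
bound $\eta$} if $\MC(\x,f(\x,\pi))\le\gamma\,\OPT(\x)$ whenever
$|\pi-o(\x)|\le\eta\,\OPT(\x)$.

Finally, $f$ is \emph{unanimous} if $f((c,\dots,c),\pi)=c$ for all $c$ and
$\pi$. Such a profile has optimal cost 0, so bounded robustness implies
unanimity. (For a single agent unanimity already determines the mechanism, which
is why we take $n\ge2$.)

\section{The Real Line}\label{sec:line}

We treat the maximum cost in Section~\ref{sec:det} and the $L_p$-norm social
cost in Section~\ref{sec:norm}.

\subsection{Deterministic Mechanisms}\label{sec:det}

The mechanism to be characterized is the following.

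\begin{mechanism}[MinMaxP \cite{ABGOT22}]\label{mec:minmaxp}
On profile $\x$ and prediction $\pi$, output the point of $[x_{\min},x_{\max}]$
nearest to $\pi$.
\end{mechanism}

\paragraph{Characterization.} The first lemma is a well-known fact, which we
prove directly. The second is the core of the argument.

\begin{lemma}\label{lem:range}
If $f$ is SP and unanimous, then $x_{\min}\le f(\x,\pi)\le x_{\max}$.
\end{lemma}

\begin{proof}
Square \eqref{eq:sp} and add the same inequality with $s$ and $t$ exchanged.
This gives $(t-s)(g(t)-g(s))\ge0$, so $f$ is nondecreasing in each report. Now
compare $\x$ with the unanimous profiles at $x_{\min}$ and at $x_{\max}$.
\end{proof}

\begin{lemma}\label{lem:side}
Let $f$ be SP, unanimous and $\alpha$-consistent with $\alpha<2$, and let
$y=f(\x,\pi)$. If $y>\pi$, then $y\le x_{\min}$. If $y<\pi$, then
$y\ge x_{\max}$.
\end{lemma}

\begin{proof}
The two claims are symmetric, so suppose for contradiction that $y>\pi$ and
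$x_i<y$ for some $i$. Move the other agents to $y$, one at a time. The output
stays at $y$, since an agent located at $y$ can secure cost 0 by repeating her
previous report. Let $g(t)$ be the output when agent $i$ reports $t$ and all
others report $y$. Then $g(x_i)=y$, so by \eqref{eq:sp} agent $i$ has no option
in $(x_i,y)$.

She does have an option below $y$. Indeed, if she reports $2\pi-y$, then the
prediction is correct, and any output at or above $y$ costs at least twice the
optimum.

Let $b$ be the supremum of her options below $y$, so that $b\le x_i<y$. Place
her at a point $t\in(b,y)$ strictly closer to $b$ than to $y$.
Lemma~\ref{lem:range} gives $g(t)\ge t>b$, and hence $g(t)\ge y$ by the
definition of $b$. But an option sufficiently close to $b$ is nearer to $t$ than
$y$ is, contradicting \eqref{eq:sp}.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{CLW25}}]\label{thm:main}
Let $\epsilon\in(0,1]$. A deterministic mechanism is SP,
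$(2-\epsilon)$-consistent and of bounded robustness if and only if it is MinMaxP.
\end{theorem}

\begin{proof}
A mechanism with these properties is unanimous, so its output $y$ lies in
$[x_{\min},x_{\max}]$ by Lemma~\ref{lem:range}. By Lemma~\ref{lem:side}, either
$y=\pi$, or $\pi<y=x_{\min}$, or $x_{\max}=y<\pi$. In each case $y$ is the point
of $[x_{\min},x_{\max}]$ nearest to $\pi$.

Conversely, we recall why MinMaxP has these properties \cite{ABGOT22}. It
returns a correct prediction unchanged, so it is 1-consistent. Its output lies
in $[x_{\min},x_{\max}]$, so it is 2-robust. If the smallest and largest reports
of the other agents are $l$ and $r$, then $g(t)$ is the point of the interval
$[\min(\pi,r),\max(\pi,l)]$ nearest to $t$, so \eqref{eq:sp} holds.
\end{proof}

\paragraph{Tight lower bound.} The proof above uses robustness only through
unanimity, which is a standing assumption in \cite{CLW25}. The lower bound of
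that paper therefore reduces to evaluating MinMaxP once.

\begin{theorem}[{\cite[Theorem~1]{CLW25}}]\label{thm:lower}
Let $\eta\ge0$. If a deterministic unanimous SP mechanism is a
$\gamma$-approximation for error bound $\eta$, then $\gamma\ge1+\min(1,\eta)$.
\end{theorem}

\begin{proof}
We may assume $\gamma<2$. A correct prediction meets every error bound, so the
mechanism is $\gamma$-consistent, and it equals MinMaxP by
Lemmas~\ref{lem:range} and~\ref{lem:side}. Take $\x=(-1,1,\dots,1)$ and
$\pi=\eta$. Here $o(\x)=0$ and $\OPT(\x)=1$, so the error bound is met. The
output is $\min(1,\eta)$, and the first agent has cost $1+\min(1,\eta)$.
\end{proof}

\subsection{$L_p$-Norm Social Cost}\label{sec:norm}

For $1<p<\infty$, consider the objective
$\SC_p(\x,y)=\left(\sum_i|y-x_i|^p\right)^{1/p}$. Its $p$-th power is
differentiable and strictly convex in $y$, and its unique minimizer lies in
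$[x_{\min},x_{\max}]$. In this subsection, consistency and robustness refer to
$\SC_p$. Bounded robustness again implies unanimity. In the other direction, any
mechanism with outputs in $[x_{\min},x_{\max}]$ is $2n^{1/p}$-robust, because
$\MC\le\SC_p\le n^{1/p}\,\MC$. Put
\[
k=(n-1)^{1/(p-1)}\qquad\text{and}\qquad
\rho=\rho_{n,p}=\left(1+\frac1k\right)^{1-1/p}.
\]
Note that $\rho>1$, and that $\rho\to2$ as $p\to\infty$ with $n$ fixed. The next
mechanism will show that this threshold cannot be raised. We write
$x_{(1)}\le\dots\le x_{(n)}$ for the sorted reports.

\begin{mechanism}\label{mec:second}
On profile $\x$ and prediction $\pi$, output the larger of $x_{(2)}$ and the
output of MinMaxP.
\end{mechanism}

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$ and $\alpha\ge1$. For the $L_p$-norm social cost, MinMaxP is
the only deterministic SP mechanism with $\alpha$-consistency and bounded
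robustness if and only if $\alpha<\rho_{n,p}$.
\end{theorem}

\begin{proof}
MinMaxP is SP, and by the remarks above it is 1-consistent and has bounded
robustness.

Let $\alpha<\rho$. Consistency entered the proof of Theorem~\ref{thm:main} only
in the middle paragraph of the proof of Lemma~\ref{lem:side}. So it suffices to
find an option below $y$ for agent $i$ when all the others report $y=\pi+d$ with
$d>0$. Let her report $\pi-kd$. Since $k^{p-1}=n-1$, the derivative of
$\SC_p^{\,p}$ vanishes at $\pi$, and the prediction is correct. The optimal cost
is
\[
(k^p+k^{p-1})^{1/p}\,d=(k+1)d/\rho.
\]
An output at or above $y$ costs at least $(k+1)d$, so the output is below $y$,
as required.

For $\alpha\ge\rho$, consider Mechanism~\ref{mec:second}. It differs from
MinMaxP on $\x=(0,1,\dots,1)$ with $\pi=0$. Its output lies in
$[x_{\min},x_{\max}]$, so its robustness is bounded. As functions of a single
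report $t$, both $x_{(2)}$ and MinMaxP have the form $\max(u,\min(t,v))$ with
$u\le v\le+\infty$, which is the projection of $t$ onto an interval. The maximum
of two such functions has the same form, so the mechanism is SP.

It remains to check $\rho$-consistency. A correct prediction $\pi$ is returned
unchanged unless $x_{(1)}\le\pi<x_{(2)}$, in which case the output is $x_{(2)}$.
In that case, translate and rescale so that $\pi=0$, $x_{(2)}=1$ and
$x_{(1)}=-a\le0$. H\"older's inequality for the vectors $(a,(n-1)^{1/p})$ and
$(1,(n-1)^{-1/p})$ gives $(a+1)^p\le\rho^p(a^p+n-1)$. Since $\rho\ge1$ and
$1+(z-1)^p\le z^p$ for $z\ge1$, we obtain
\begin{align*}
\SC_p(\x,1)^p&=(a+1)^p+\sum_{j=2}^n(x_{(j)}-1)^p\\
&\le\rho^p\Big(a^p+\sum_{j=2}^n\big(1+(x_{(j)}-1)^p\big)\Big)
\le\rho^p\,\SC_p(\x,0)^p.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}

We have derived the uniqueness of MinMaxP on the line from the definitions
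alone. Besides unanimity, the proof needs only one consequence of the
performance guarantees: when all agents but one report the same point
$y\ne\pi$, the last agent can pull the facility away from $y$ in the direction
of the prediction. The same proof therefore applies to any objective whose
guarantees force these two properties.

Our argument relies on the order of the line. A natural next question is whether
the planar lower bound of \cite{ABGOT22} can also be proved without a
classification theorem. Such a proof might help with the extension of that bound
to $\ell_p$ distances, which is conjectured in \cite{CLW25}.

\end{document}
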